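# On the Estimability of the Central σ-Field in Nonlinear Sufficient Dimension Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The target of nonlinear sufficient dimension reduction is the central σ-field. To recover it, an estimator must be exhaustive, keeping all information about the response, and unbiased, keeping nothing else. Generative methods provide sample-level guarantees for the first property. We study when both are attainable and at what cost. A random rounding step turns any estimator of the conditional law with vanishing error bars into a consistent estimator of the central σ-field. It needs neither completeness nor the structural dimension, and it allows non-Euclidean responses. Error bars are also necessary if consistency is to survive the addition of a stratum drawn from a compact model. Continuity is not enough: every estimator that is exhaustive for all continuous one-dimensional representations has maximal bias for one of them, along a subsequence. For $\beta$-smooth models with $p$ covariates and conditional laws of bounded dimension, the optimal product of bias and information loss has order $n^{-\beta/(2\beta+p)}$. Hence the minimax rate for their sum is the square root of the regression rate. We also find the exact cost of not knowing the smoothness.

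## 1 Introduction

Sufficient dimension reduction (SDR) replaces covariates $X\in\mathbb R^p$ by a representation that carries the same information about a response $Y$. In the nonlinear theory of Lee et al. (2013), the parameter is the central σ-field $\mathcal G=\mathcal G_{Y|X}$, the smallest sub-σ-field of $\sigma(X)$ such that
$$
Y\perp\!\!\!\perp X\mid\mathcal G .
$$
A representation $R$ is exhaustive if $\mathcal G\subseteq\sigma(R(X))$ and unbiased if $\sigma(R(X))\subseteq\mathcal G$. Either property alone is easy to obtain, since the identity is exhaustive and a constant is unbiased. The problem is to obtain both.

The available sample-level theory concerns other objects. For generalized sliced inverse regression, it gives convergence of estimated operators and functions (Li and Song, 2017; Choi et al., 2026). For neural methods, it gives risk bounds (Chen et al., 2024; Tang and Li, 2024). Xu et al. (2025) introduced GenSDR, which learns $\hat R$ through a conditional velocity field. They proved that it is exhaustive at the population level and that its generated conditional law is consistent in Wasserstein distance. They also noted that the learned σ-field can exceed the central one, and for this reason did not compare the two. Related generative and transport methods appear in Liu et al. (2026), Tan et al. (2026) and Zeng and Bura (2026).

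Convergence of functions, risks or conditional laws does not bound the estimated σ-field from above. If $R_0$ generates $\mathcal G$, then $(R_0(X),X/n)$ loses no information and converges to an unbiased representation. Yet it generates $\sigma(X)$ for every $n$. To our knowledge, it has remained open whether the central σ-field itself can be estimated in general.

We make three contributions, summarized in Table 1. First, we construct a consistent estimator of the central σ-field, which can be obtained by post-processing GenSDR. Second, we show that no estimator is consistent for all continuous models, and we characterize the models on which consistent estimation is possible in a stable sense. Third, we determine the minimax trade-off between unbiasedness and exhaustiveness.

**Table 1.** Recovery of the central σ-field.

| Assumption on the conditional law | Conclusion |
|---|---|
| Continuous in $x$ | No consistent estimator (Theorem 2) |
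| Hölder at almost every point | One estimator is consistent for all such laws (Corollary 1) |
| Arbitrary dominated model, uniform design | Stably estimable if and only if error bars exist (Theorem 3) |
| $\beta$-Hölder, bounded dimension | Bias $b$ forces loss of exact order $\min\{1,n^{-\beta/(2\beta+p)}/b\}$ (Theorem 4) |

Section 2 defines bias and information loss. Section 3 presents the estimator, and Section 4 gives the impossibility result. Section 5 treats general models, and Section 6 derives the minimax rates. Section 7 concludes. All proofs are in the Supplementary Material that follows.

## 2 Preliminaries

### 2.1 Conditional mean embeddings

The response takes values in a Polish space $\mathcal Y$ with at least two points. Let $\pi(x)$ be the law of $Y$ given $X=x$. A sub-σ-field of $\sigma(X)$ is sufficient exactly when $\pi(X)$ is measurable with respect to it. Thus $\mathcal G=\sigma(\pi(X))$ up to null sets; see also Zeng and Bura (2026).

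Fix a measurable map $\varphi$ from $\mathcal Y$ into the unit ball of $\mathbb H=\ell^2$ such that $\nu\mapsto\int\varphi\,d\nu$ is injective on probability measures. One always exists: take $\varphi=(2^{-k}\mathbf 1_{E_k})_k$, where $(E_k)$ is a countable generating algebra. For Euclidean responses one may use the feature map of a Gaussian kernel, which is Lipschitz. Put
$$
m(x)=m_P(x)=\mathbb E[\varphi(Y)\mid X=x],
$$
where $P$ is the law of $(X,Y)$. An injective Borel map between standard Borel spaces has a Borel inverse on its range, so $\mathcal G=\sigma(m(X))$.

### 2.2 Bias and information loss

A representation is a measurable map $R$ from the covariate space to a standard Borel space. An estimator $\hat R_n(x)$ is a jointly measurable function of $x$, of $n$ independent observations, and of independent auxiliary randomness.

**Definition 1.** The information loss and the bias of $R$ are
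$$
L_P(R)=\|m-\mathbb E[m\mid R]\|,\qquad B_P(R)=\inf_g\ \mathbb P\{R(X)\ne g(m(X))\},
$$
where $g$ ranges over measurable maps. An estimator is *asymptotically exhaustive* at $P$ if $\mathbb EL_P(\hat R_n)\to0$, and *asymptotically unbiased* if $\mathbb EB_P(\hat R_n)\to0$. It is *consistent* if both hold.

The squared loss is the excess least-squares risk of predicting the ensemble $\varphi(Y)$ from $R(X)$. The bias is the probability of the smallest set on which $R$ must be changed to become unbiased. Both depend on $R$ only through $\sigma(R(X))$.

**Lemma 1.** *The following statements hold.*

*(i) $L_P(R)=0$ if and only if $R$ is exhaustive, and $B_P(R)=0$ if and only if $R$ is unbiased. Moreover,*
$$
B_P(R)\le\sup_{|u|\le1}\mathbb E\,\mathrm{Var}\{u(R(X))\mid\mathcal G\}\le4B_P(R).
$$

*(ii) $\hat R_n$ is asymptotically exhaustive if and only if $\mathbb E\|f-\mathbb E[f\mid\hat R_n]\|\to0$ for every $\mathcal G$-measurable $f\in L^2$.*

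*(iii) If $\hat R_n$ is consistent, then*
$$
\mathbb E\big\|\mathbb E[f\mid\hat R_n]-\mathbb E[f\mid\mathcal G]\big\|\to0\quad\text{for every } f\in L^2(\mathbb P_X).\tag{1}
$$

By (i), small bias means that every bounded transformation of $R$ is close to a $\mathcal G$-measurable function. So $B_P$ is a one-sided version of the distance between σ-fields of Boylan (1971). By (ii), consistency does not depend on $\varphi$. Property (1) is the usual strong convergence of σ-fields (Kudō, 1974).

### 2.3 Notations

We write $|\cdot|$ for Euclidean and Hilbert norms, $\|\cdot\|$ for the $L^2(\mathbb P_X)$ norm, and $\mathbb B(s,r)$ for a closed ball. Lebesgue measure on $[0,1]^p$ is $\lambda$, with $L^2$ norm $\|\cdot\|_\lambda$. Norms, conditional expectations, $L_P$ and $B_P$ refer to a fresh $X$, with the estimator held fixed. An outer $\mathbb E$ averages over the sample and the auxiliary randomness. A model is a set of laws $P$. Constants $c$ and $C$ may change from line to line.

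## 3 Methodology

### 3.1 Rounding the conditional law

Two covariate values with the same conditional law will typically receive slightly different estimates. The estimated σ-field separates them, however small the difference is. The remedy is to round the estimate at a resolution coarser than its error, which requires some knowledge of that error.

**Definition 2.** A model $\mathcal M$ *admits error bars* if there are estimators $\hat m_n$ and $\hat r_n\in(0,1]$ such that, for every $P\in\mathcal M$,
$$
\hat r_n\to0\ \text{ in probability},\qquad \mathbb P\{|\hat m_n(X)-m(X)|>\hat r_n\}\to0 .
$$

Coverage is averaged over a fresh $X$, as in Wahba (1983). No uniformity in $P$ is required.

Given error bars, set $K=\lceil\hat r_n^{-1/3}\rceil$ and draw independent uniform variables $U_1,\dots,U_K$ on $[0,1]$. Define
$$
\hat R_n(x)=Q(\hat m_n(x)),\qquad Q(s)=\big(\lfloor Ks_k+U_k\rfloor\big)_{k\le K}.\tag{2}
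$$
Random rounding is used in a similar way to make algorithms replicable (Impagliazzo et al., 2022). Here it makes $\hat R_n$ agree, with high probability, with the exactly unbiased representation $Q\circ m$.

### 3.2 Sample-level validity

**Theorem 1.** *Assume that $\mathcal M$ admits error bars. Then the estimator (2) is consistent at every $P\in\mathcal M$.*

For a first application, let the *histogram estimator* be the average of $\varphi(Y_i)$ over the cube containing $x$ in a grid of side $n^{-1/(2p)}$. It is zero on empty cubes.

**Corollary 1.** *Assume that for $\mathbb P_X$-almost every $x$ there are $C_x,\alpha_x>0$ with $|m(x')-m(x)|\le C_x|x'-x|^{\alpha_x}$ for $\mathbb P_X$-almost every $x'$. Then (2), with the histogram estimator and $\hat r_n=1/\log(n+2)$, is consistent.*

The law of $X$ is arbitrary. The central class need not be complete, and no structural dimension is used.

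**Corollary 2.** *Let $Y$ be Euclidean and $\varphi$ Lipschitz. Assume that*

*(i) a generated conditional law $\hat\pi_n(x)$ depends on $x$ only through a learned representation $\tilde R_n(x)$;*

*(ii) $\mathbb EW_2(\hat\pi_n(X),\pi(X))=O(a_n)$ for a known sequence $a_n\in(0,1]$ tending to zero, where $W_2$ is the 2-Wasserstein distance.*

*Then (2), with $\hat m_n=\int\varphi\,d\hat\pi_n$ and $\hat r_n=\sqrt{a_n}$, is a function of $\tilde R_n$ and is consistent.*

Theorems 2 and 3 of Xu et al. (2025) give bounds of the form (ii). Whenever such a bound holds, quantizing the latent space of GenSDR removes its redundant information asymptotically, without retraining.

## 4 An illustrative example

Fix two distinct laws $\nu_0,\nu_1$ on $\mathcal Y$. For $\theta:[0,1]^p\to[0,1]$, let $P_\theta$ be given by
$$
X\sim\lambda,\qquad Y\mid X=x\ \sim\ (1-\theta(x))\nu_0+\theta(x)\nu_1.\tag{3}
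$$
Then $\mathcal G=\sigma(\theta(X))$. The sufficient representation is one-dimensional, and its link to the response is known. For $\nu_0=N(0,1)$ and $\nu_1=N(1,1)$, every conditional potential has second derivative in $[3/4,1]$, as in the curvature condition of Xu et al. (2025).

The conditional law in (3) can be estimated consistently for every $\theta$. The central σ-field cannot, even when $\theta$ is continuous.

**Theorem 2.** *Let $p\ge2$ and $Z=(X_{(2)},\dots,X_{(p)})$. Assume that $\hat R_n$ is asymptotically exhaustive at $P_\theta$ for every continuous $\theta$ with values in $[1/4,3/4]$. Then there are such a $\theta$ and sample sizes $n_l\to\infty$ for which*

*(i) $Z$ is independent of $(\theta(X),Y)$;*

*(ii) $\mathbb E\|Z-\mathbb E[Z\mid\hat R_{n_l}]\|\to0$;*

*(iii) $\mathbb EB_{P_\theta}(\hat R_{n_l})\to1$.*

Along the subsequence, the estimator retains $p-1$ entire coordinates that are independent of the central σ-field. In particular, no estimator satisfies even the weaker property (1) for all continuous $\theta$.

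The proof uses a diagonal construction, of the kind familiar from slow-rate theorems (Antos et al., 1999). At each stage, a small perturbation makes $Z$ relevant, so an exhaustive estimator must eventually keep it. An oscillation too rapid to be detected at that sample size then makes $Z$ independent of $\theta(X)$ again.

## 5 Estimability for general models

We now prove a converse to Theorem 1. In this section $X\sim\lambda$, and all conditional laws satisfy $\pi(x)\le\nu$ for a fixed finite measure $\nu$. In other words, the conditional densities have a common integrable envelope. We write $P_j\rightharpoonup P$ for weak convergence of the joint laws.

Some stability requirement is needed for a converse. If every $m_P$ in a model is injective, then the identity is consistent, however irregular the model is. We ask that consistency survive the addition of a well-behaved stratum.

Call a model $\mathcal K$ *compact* if $\{m_{P'}:P'\in\mathcal K\}$ is compact in $L^2(\lambda;\mathbb H)$. Let $P\oplus P'$ be the law with covariate $(S,X)$, where $S$ is a fair coin and $(X,Y)$ has law $P$ given $S=0$ and law $P'$ given $S=1$. Write $\mathcal M\oplus\mathcal K$ for the set of these laws with $P\in\mathcal M$ and $P'\in\mathcal K$.

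**Theorem 3.** *For any model $\mathcal M$ in this setting, the following are equivalent.*

*(i) For every compact model $\mathcal K$, some estimator is consistent throughout $\mathcal M\oplus\mathcal K$.*

*(ii) $\mathcal M$ admits error bars.*

*(iii) For every $\eta>0$, $\mathcal M$ is a countable union of sets $\mathcal M_k$ such that $P_j\in\mathcal M_k$ and $P_j\rightharpoonup P\in\mathcal M$ imply*
$$
\limsup_{j\to\infty}\lambda\{|m_{P_j}-m_P|>s\}\le\eta\quad\text{for every }s>0.\tag{4}
$$

Thus removing redundant information is as hard as certifying the accuracy of the estimated conditional law. Condition (iii) makes no reference to estimators. It belongs to the tradition of topological criteria for estimation and testing (Le Cam and Schwartz, 1960; Dembo and Peres, 1994). For linear function classes it takes a simple form.

**Corollary 3.** *Let $\mathbb F$ be a Banach space continuously embedded in $L^\infty(\lambda)$, and let $\mathcal M=\{P_{1/2+f}:f\in\mathbb F,\ \|f\|_\infty<1/2\}$. Then the conditions of Theorem 3 hold if and only if the unit ball of $\mathbb F$ is relatively compact in $L^2(\lambda)$.*

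Hölder spaces of every positive order satisfy this condition. The continuous functions and the absolutely convergent Fourier series do not.

## 6 Minimax error analysis

Fix $A\ge1$. Let $\mathcal P(\beta)$ contain the laws for which $X$ has a density on $[0,1]^p$ with values in $[1/A,A]$, and $m$ is $\beta$-Hölder with constant $A$. The latter means that the derivatives of order at most $k=\lceil\beta\rceil-1$ are bounded by $A$, and those of order $k$ are $(\beta-k)$-Hölder with constant $A$.

Let $\mathcal P(\beta,\kappa)$ be the subclass in which, for every $\delta>0$, each $\delta$-separated subset of the range of $m$ with diameter at most $64\delta$ has at most $e^{\kappa-1}$ points. If $m$ is a bi-Lipschitz function of a $d$-dimensional representation, this holds with $\kappa\le Cd$, where $C$ depends on the distortion.

We control the bias over $\mathcal P(\beta_0)$ and measure the loss over a class of smoothness $\beta\ge\beta_0$. Put
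$$
\rho_n=n^{-2\beta_0/(4\beta_0+p)},\qquad \varepsilon_n=n^{-\beta/(2\beta+p)}+\rho_n .
$$

### 6.1 An estimator that adapts to smoothness and dimension

The grid in (2) is wasteful in high dimension. We replace it by the random partition of Calinescu et al. (2005), whose analysis through volume ratios is due to Fakcharoenphol et al. (2004).

Given a probability measure $\mu$ on $\mathbb H$ and $\delta>0$, draw independent centres $c_1,c_2,\dots\sim\mu$ and an independent radius $\varrho$ uniform on $[\delta,2\delta]$. With $\min\emptyset=\infty$, set
$$
Q_\delta(s)=\min\{i:|s-c_i|\le\varrho\},\qquad \Lambda_\delta(s)=1+\log\frac{\mu(\mathbb B(s,3\delta))}{\mu(\mathbb B(s,\delta/2))}.
$$

**Lemma 2.** *For $s\in\operatorname{supp}\mu$ and $s'\in\mathbb H$, we have $\mathbb P\{Q_\delta(s)\ne Q_\delta(s')\}\le2|s-s'|\Lambda_\delta(s)/\delta$.*

The resolution is set by an estimate of the regression error. Its construction follows the confidence balls of Robins and van der Vaart (2006).

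**Lemma 3.** *There are estimators $\hat m$ and $\hat r\ge\rho_n$, not depending on $\beta$, such that $\hat m$ has bounded finite-dimensional range and*
$$
\sup_{\mathcal P(\beta_0)}\mathbb E\,\frac{\|\hat m-m\|_\lambda}{\hat r}\le C,\qquad \sup_{\mathcal P(\beta)}\mathbb E\big[\|\hat m-m\|_\lambda+\hat r\big]\le C\varepsilon_n .
$$

Let $\mu$ be the image of $\lambda$ under $\hat m$, and define the observable quantity
$$
\Psi(\delta)=\big\|\min\{1,\hat r\Lambda_\delta(\hat m)/\delta\}\big\|_\lambda .
$$
For a bias tolerance $b$ and a small constant $c_1=c_1(p,\beta_0,A)$, put
$$
\hat\delta=\min\{2^j\hat r:\ j\ge0,\ \Psi(2^j\hat r)\le c_1b\},\qquad \hat R_n=Q_{\hat\delta}\circ\hat m.\tag{5}
$$
The minimum exists because $\Lambda_\delta=1$ on $\operatorname{supp}\mu$ for large $\delta$.

### 6.2 The trade-off between unbiasedness and exhaustiveness

Define the smallest loss compatible with bias $b$ by
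$$
L_n^*(b)=\inf\Big\{\sup_{P\in\mathcal P(\beta,\kappa)}\mathbb EL_P(\hat R_n)\ :\ \sup_{P\in\mathcal P(\beta_0)}\mathbb EB_P(\hat R_n)\le b\Big\}.
$$
The infimum is over all estimators, with no restriction on their dimension or regularity.

**Theorem 4.** *Assume that $p\ge2$, $0<\beta_0\le\beta$ and $\kappa\ge6$. Then there are constants $c,C,n_0$, not depending on $n$, $b$ or $\kappa$, such that for $n\ge n_0$ and $0<b\le2^{-p-15}$,*
$$
c\min\{1,\varepsilon_n/b\}\ \le\ L_n^*(b)\ \le\ C\min\{1,\kappa\varepsilon_n/b\}.
$$
*The upper bound is attained, for all $b\in(0,1]$, by the estimator (5), which uses neither $\beta$ nor $\kappa$. It holds over all of $\mathcal P(\beta)$ with $\log n$ in place of $\kappa$. The lower bound persists when both suprema are restricted to laws of the form (3).*

For known smoothness, $\beta_0=\beta$, the term $\rho_n$ is negligible. The product of bias and loss is then of the order of the regression rate, until the loss reaches a constant.

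For unknown smoothness, the loss improves with $\beta$ until $\beta=2\beta_0$ and no further. The same limit is known for honest confidence balls (Cai and Low, 2006; Robins and van der Vaart, 2006). Its appearance here is a quantitative counterpart of Theorem 3.

**Corollary 4.** *For $p\ge2$ and fixed $\kappa\ge6$,*
$$
\inf_{\hat R_n}\ \sup_{P\in\mathcal P(\beta,\kappa)}\mathbb E\big[B_P(\hat R_n)+L_P(\hat R_n)\big]\ \asymp\ n^{-\beta/(4\beta+2p)}.
$$
*Every estimator whose maximal expected loss is $O(n^{-\beta/(2\beta+p)})$ has maximal expected bias bounded away from zero for large $n$.*

The lower bound does not rely on degenerate models. Its hard instances are small perturbations of a linear single-index model.

## 7 Conclusion

A learned conditional law with error bars can be converted into a consistent estimator of the central σ-field. Error bars are also necessary, in the stable sense of Theorem 3, and continuity alone does not suffice. Under smoothness, unbiasedness has a definite price: it halves the exponent of the best simultaneous rate.

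Three limitations remain. The converse in Theorem 3 uses a fixed design and a common envelope. The bounds in Theorem 4 concern the ensemble loss, and they differ by a factor $\log n$ when the dimension of the family of conditional laws is unrestricted. Finally, our estimators are discrete representations of increasing resolution, so they recover the σ-field without selecting a minimal system of smooth coordinates for it.

---

# Supplementary Material

We use the following fact in Sections B and C.

**Fact 1.** Suppose that $P_j$ and $P$ have uniformly bounded densities with respect to a fixed finite measure. Then $P_j\rightharpoonup P$ is equivalent to weak-* convergence of the densities. It implies $\int T\,dP_j^n\to\int T\,dP^n$ for every $n$ and every bounded measurable $T$.

Indeed, bounded continuous functions are dense in $L^1$, and finite sums of tensor products are dense in $L^1$ of the product measure. Auxiliary randomness can be integrated out first.

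## A Proofs for Sections 2 and 3

**Proof of Lemma 1.** (i) The claim about $L_P$ follows from $\mathcal G=\sigma(m(X))$. For $|u|\le1$ and any $g$,
$$
\mathbb E\,\mathrm{Var}\{u(R)\mid\mathcal G\}\le\mathbb E\{u(R)-u(g(m))\}^2\le4\,\mathbb P\{R\ne g(m)\}.
$$

For the lower bound, let $q_r=\mathbb P(R=r\mid\mathcal G)$ denote the atoms of the conditional law of $R$. Choosing $g$ to select a largest atom gives $B_P(R)=1-\mathbb E\max_rq_r$. This formula also shows that $B_P(\hat R_n)$ is measurable.

Let $X'$ be a conditionally independent copy of $X$ given $\mathcal G$. Then
$$
\mathbb E\,\mathrm{Var}\{u(R)\mid\mathcal G\}=\tfrac12\mathbb E\{u(R(X))-u(R(X'))\}^2 .
$$
Let $u$ assign independent random signs to the cells of a finite partition. The right side then averages to the probability that $R(X)$ and $R(X')$ lie in different cells. Along refining partitions that separate points, this probability tends to $1-\mathbb E\sum_rq_r^2\ge B_P(R)$. The two inequalities show that $B_P(R)=0$ exactly when $R$ is unbiased.

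(ii) If $f=F(m)$ with $F$ Lipschitz, then $\|f-\mathbb E[f\mid R]\|\le\mathrm{Lip}(F)L_P(R)$. Such functions are dense in $L^2(\mathcal G)$, and conditional expectations are contractions. For the converse, apply the hypothesis to each coordinate $m_k$ and use $\sum_k\|m_k\|^2\le1$.

(iii) By (ii) and density, it suffices to treat bounded $f$ with $\mathbb E[f\mid\mathcal G]=0$. Write $\mathbb E[f\mid R]=u(R)$ with $|u|\le\|f\|_\infty$. For every $g$,
$$
\|u(R)\|^2=\mathbb E\big[f\{u(R)-u(g(m))\}\big].
$$
Hence $\|u(R)\|^2\le2\|f\|_\infty^2B_P(R)$. ∎

**Proof of Theorem 1.** Let $D_n=\mathbb P_X\{Q(\hat m_n)\ne Q(m)\}$, so that $B_P(\hat R_n)\le D_n$. For real $a,a'$, the probability that $\lfloor Ka+U_k\rfloor\ne\lfloor Ka'+U_k\rfloor$ is at most $K|a-a'|$. Since $K^2\hat r_n\le4\hat r_n^{1/3}$,
$$
\mathbb ED_n\le\mathbb P\{|\hat m_n(X)-m(X)|>\hat r_n\}+4\,\mathbb E\hat r_n^{1/3}\to0 .
$$

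Where $Q(\hat m_n)=Q(m)$, the label determines each of the first $K$ coordinates of $m$ to within $1/K$. Use this reconstruction, set the other coordinates to zero, and project onto the unit ball. This gives
$$
L_P(\hat R_n)\le K^{-1/2}+\Big(\sum_{k>K}\|m_k\|^2\Big)^{1/2}+2\sqrt{D_n}.
$$
Since $K\to\infty$ in probability, the expectation tends to zero. ∎

**Proof of Corollary 1.** For almost every $x$, the $\mathbb P_X$-average of $m$ over the cube containing $x$ differs from $m(x)$ by $O(n^{-\alpha_x/(2p)})=o(1/\log n)$.

A fixed bounded set meets $O(\sqrt n)$ cubes. By tightness, the probability that $X$ lies in a cube of mass below $n^{-3/4}$ therefore tends to zero. Any other cube contains at least $n^{1/4}/2$ observations with probability tending to one, uniformly over such cubes. Given that count, its average has mean squared error at most $2n^{-1/4}$ about its mean. So Definition 2 holds. ∎

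**Proof of Corollary 2.** We have $|\hat m_n(x)-m(x)|\le\mathrm{Lip}(\varphi)W_2(\hat\pi_n(x),\pi(x))$. Markov's inequality gives Definition 2, and Theorem 1 applies. ∎

## B Proof of Theorem 2

Write $x=(x_1,z)$ and $T(R)=\|Z-\mathbb E[Z\mid R]\|$. This quantity is at most $\sqrt p$ and does not depend on $\theta$.

*Step 1: building blocks.* Let $(H_1,H_2):[0,1]\to[0,1]^2$ be the Peano curve, which is continuous and preserves Lebesgue measure. Let $\xi_j=H_1\circ H_2^{\circ(j-1)}$. The functions $\xi_1,\xi_2,\dots$ are continuous, independent and uniformly distributed. This construction goes back to Steinhaus (1936).

Let $\chi$ be the Cantor function. Define $w(y)=\chi(4y)$ on $[0,1/4]$ and $w(y)=\chi(2-4y)$ on $[1/4,1/2]$, and extend by $w(y+1/2)=-w(y)$. Then $w$ is continuous, 1-periodic and bounded by one. It has mean zero, and its value is a nonzero rational almost everywhere.

For $t\in[0,1/2]$, define a continuous function $v_t$ on $[0,1]$ as follows. It is zero on $[0,t]$ and rises linearly to $1/2$ on $[t,t+1/4]$. It then stays at $1/2$ until $3/4$ and rises linearly to $1$ on $[3/4,1]$. The two ramps together cover one period at constant speed, so
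$$
\int_0^1w(y+v_t(s))\,ds=(2t-\tfrac12)\,w(y).\tag{6}
$$

*Step 2: the induction.* Start from $\theta_0=1/2$, $n_0=1$ and $j_0=0$. Suppose that $\theta_{l-1}$ is continuous and rational almost everywhere. Put $a_l=2^{-l-2}/n_{l-1}$ and $i=j_{l-1}+1$.

Divide $[0,1]^{p-1}$ into cubes of side $1/l$. In the interior of each cube $I$, choose a closed subcube, so that these subcubes have total measure at least $1-1/l$. Choose numbers $t_I\in(0,1/2)$ which, together with $1$, are linearly independent over $\mathbb Q$. Let $t(z)$ be continuous with values in $[0,1/2]$ and equal to $t_I$ on the subcube of $I$. Define
$$
\theta'(x)=\theta_{l-1}(x)+a_l\{2t(z)-\tfrac12\}\,w(\xi_i(x_1)).
$$
This function is continuous, with values in $[1/4,3/4]$ because $\sum_ka_k\le1/4$.

For almost every $x$ with $z$ in the subcube of $I$, the value $\theta'(x)$ belongs to $\mathbb Q+(\mathbb Q\setminus\{0\})t_I$. These countable sets are pairwise disjoint. So $\theta'(X)$ identifies the cube containing $Z$ with probability at least $1-1/l$, and some function $g$ satisfies $\|Z-g(\theta'(X))\|^2\le2p/l$. By exhaustiveness and Lemma 1(ii), there is $n_l>n_{l-1}$ with
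$$
\mathbb E_{\theta'}T(\hat R_{n_l})<2\sqrt{p/l}.\tag{7}
$$

For $j>i$, set
$$
W_{l,j}(x)=w\big(\xi_i(x_1)+v_{t(z)}(\xi_j(x_1))\big).
$$
By (6), the functions $W_{l,j}-\{2t(z)-1/2\}w(\xi_i)$ are conditionally centred and independent given $(\xi_i,z)$. They are thus orthogonal and uniformly bounded, so they tend to zero weak-*. By Fact 1, there is $j_l>i$ such that (7) also holds under
$$
\theta_l=\theta_{l-1}+a_lW_{l,j_l}.
$$
For every fixed $z$, the argument of $w$ in $W_{l,j_l}$ is uniform modulo one. Hence $\theta_l$ is again continuous and rational almost everywhere.

*Step 3: the limit.* The uniform limit $\theta=\lim\theta_l$ is continuous, with values in $[1/4,3/4]$. Different stages use disjoint pairs of the $\xi_j$. For every fixed $z$, the variables $W_{l,j_l}(X_{(1)},z)$ are therefore independent, with a common law that does not depend on $z$. So $\theta(X)$ is independent of $Z$, which gives (i).

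Since $\|\theta-\theta_l\|_\infty\le2^{-l}/n_l$, the laws of $n_l$ observations under $\theta$ and $\theta_l$ are within $2^{-l}$ in total variation. Thus
$$
\mathbb E_\theta T(\hat R_{n_l})\le2\sqrt{p/l}+2^{-l}\sqrt p,
$$
which gives (ii).

Finally, write $\gamma(R)=\mathbb E[Z\mid R]$. For any $g$ and $s>0$, independence of $Z$ and $m(X)$ yields
$$
\mathbb P\{R=g(m)\}\le\mathbb P\{|Z-\gamma(R)|>s\}+\mathbb P\{|Z-\gamma(g(m))|\le s\}\le T(R)/s+(2s)^{p-1}.
$$
Take $R=\hat R_{n_l}$, let $l\to\infty$, and then let $s\to0$. This gives (iii). ∎

## C Proofs for Section 5

Under the uniform design, the histogram estimator satisfies
$$
\mathbb E\|\hat m_n-m\|^2\le\|m-\bar m_n\|^2+Cn^{-1/2},
$$
where $\bar m_n$ is the cubewise average of $m$. Cubewise averaging is a contraction that converges strongly to the identity. So the histogram estimator converges for every $P$, and uniformly on compact models.

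**Proof of Theorem 3.**

*(ii) implies (i).* If $a_n\to0$ bounds $\mathbb E\|\hat m_n-m\|$ on $\mathcal K$, then $\min\{1,\sqrt{a_n}\}$ is an error bar on $\mathcal K$. Treat the two strata separately and use the larger radius. Both subsample sizes tend to infinity, so $\mathcal M\oplus\mathcal K$ admits error bars. Apply Theorem 1.

*(i) implies (iii).* We first build a compact model that contains a rearrangement of every law.

The set $\mathcal S$ of probability measures bounded by $\nu$ is compact and metrizable for weak-* convergence of densities. The mean embedding is continuous from $\mathcal S$ into $\mathbb H$, as one sees by approximating $\varphi$ by simple functions in $L^1(\nu;\mathbb H)$. Let $\psi$ be a continuous surjection from the Cantor set onto $\mathcal S$. Let $\mathcal K$ consist of the laws with
$$
\pi(x)=\psi(F(x_1)),
$$
where $F$ is nondecreasing with values in the Cantor set. By Helly's theorem and dominated convergence, every sequence in $\mathcal K$ has a subsequence that converges to a member of $\mathcal K$, both weakly and in the $L^2$ distance between embeddings. So $\mathcal K$ is compact.

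Given $P$, let $F$ be the quantile function of $\min\psi^{-1}(\pi(X))$. This defines $P^*\in\mathcal K$ such that $m_{P^*}(X)$ and $m_P(X)$ have the same law.

Let $\hat R_n$ be consistent on $\mathcal M\oplus\mathcal K$, and set
$$
\mathcal M_k=\big\{P\in\mathcal M:\ \mathbb E_{P\oplus P^*}B_{P\oplus P^*}(\hat R_n)\le\eta/2\ \text{ for all }n\ge k\big\}.
$$
These sets cover $\mathcal M$. Take $P_j\in\mathcal M_k$ with $P_j\rightharpoonup P\in\mathcal M$, and fix $s>0$. Pass to a subsequence that attains the upper limit in (4) and along which $P_j^*$ converges in both senses to some $P'\in\mathcal K$.

Fix a representation $R$ of $(S,X)$, and put $\gamma(R)=\mathbb E[m_{P\oplus P'}\mid R]$. Couple $X_0,X_1\sim\lambda$ so that $m_{P_j}(X_0)=m_{P_j^*}(X_1)$. A representation that is unbiased under $P_j\oplus P_j^*$ takes equal values at $(0,X_0)$ and $(1,X_1)$. Therefore
$$
\mathbb P\{R(0,X_0)\ne R(1,X_1)\}\le2B_{P_j\oplus P_j^*}(R).
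$$
When the two labels agree,
$$
|m_{P_j}-m_P|(X_0)\le|m_{P_j^*}-m_{P'}|(X_1)+|m_{P'}(X_1)-\gamma(R(1,X_1))|+|\gamma(R(0,X_0))-m_P(X_0)|.
$$
Markov's inequality now gives
$$
\lambda\{|m_{P_j}-m_P|>s\}\le2B_{P_j\oplus P_j^*}(R)+\frac{\|m_{P_j^*}-m_{P'}\|+2L_{P\oplus P'}(R)}{s}.
$$

Insert $R=\hat R_n$ with $n\ge k$, and average over a sample from $P_j\oplus P_j^*$. The statistic $L_{P\oplus P'}(\hat R_n)$ is bounded and does not depend on $j$. By Fact 1,
$$
\limsup_j\lambda\{|m_{P_j}-m_P|>s\}\le\eta+\frac2s\,\mathbb E_{P\oplus P'}L_{P\oplus P'}(\hat R_n).
$$
Letting $n\to\infty$ proves (4).

*(iii) implies (ii).* Let $(E_l)$ be a countable algebra generating the Borel sets of $[0,1]^p\times\mathcal Y$, and put
$$
d_w(P,P')=\sum_l2^{-l}|P(E_l)-P'(E_l)|.
$$
This metrizes weak convergence on $\mathcal M$. The empirical measure $\mathbb P_n$ satisfies $\mathbb Ed_w(\mathbb P_n,P)\le n^{-1/2}$.

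The closure of $\mathcal M_k$ in $\mathcal M$ satisfies (4) with $2\eta$ in place of $\eta$. To see this, take $P_j\rightharpoonup P$ in the closure. By (4) with limit $P_j$, there is $P_j'\in\mathcal M_k$ with $d_w(P_j',P_j)\le1/j$ and
$$
\lambda\{|m_{P_j'}-m_{P_j}|>1/j\}\le\eta+1/j.
$$
Now apply (4) to $P_j'\rightharpoonup P$. Thus, for each integer $i\ge1$, there is a cover $(\mathcal M_{i,k})_k$ by relatively closed sets satisfying (4) with $\eta=1/i$.

Take the first set of this cover that meets the open $d_w$-ball of radius $n^{-1/3}$ around $\mathbb P_n$. Let $\mathcal N_{n,i}$ be its intersection with that ball, or the empty set if there is none. With $\hat m_n$ the histogram estimator, define
$$
r_{n,i}=\inf\big\{s>0:\ \lambda\{|\hat m_n-m_{P'}|>s\}\le2/i\ \text{ for all }P'\in\mathcal N_{n,i}\big\}.
$$
This is measurable. Indeed, the event that a given set meets the ball is an open condition on $\mathbb P_n$. For a given set, the event $r_{n,i}>s$ is a union of open conditions on $(\mathbb P_n,\hat m_n)$.

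Fix $P\in\mathcal M$, and let $k$ be the first index with $P\in\mathcal M_{i,k}$. The earlier sets are at positive distance from $P$. So, with probability tending to one,
$$
P\in\mathcal N_{n,i}\subseteq\{P'\in\mathcal M_{i,k}:d_w(P',P)<2n^{-1/3}\}.
$$
The inclusion, property (4) and convergence of $\hat m_n$ imply $r_{n,i}\to0$ in probability. The membership implies $\lambda\{|\hat m_n-m_P|>r_{n,i}\}\le2/i$.

Let $I_n$ be the largest $I\le n$ with $\max_{i\le I}r_{n,i}\le1/I$, or $1$ if there is none. Put $\hat r_n=1/I_n$. Then $\hat r_n\to0$ in probability. For every fixed $i$, we have $\hat r_n\ge r_{n,i}$ with probability tending to one. The limiting noncoverage probability is therefore at most $2/i$ for every $i$, and so it is zero. ∎

**Proof of Corollary 3.** Here weak convergence of laws is weak-* convergence of $f$, and distances between embeddings are proportional to distances between values of $f$.

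Suppose that the unit ball is relatively compact in $L^2$. Then weak convergence implies $L^2$ convergence on each ball of $\mathbb F$, and (iii) holds.

Otherwise, the unit ball contains an $L^2$-separated sequence that converges weak-*. Its successive differences $g_j$ are bounded in $\mathbb F$ and tend to zero weak-*. They are bounded in $L^\infty$ and bounded below in $L^2$, so $\lambda\{|g_j|>s\}\ge2\eta$ for some $s,\eta>0$.

Consider any countable cover of the open set $\{f\in\mathbb F:\|f\|_\infty<1/2\}$. By Baire's theorem, one member is dense in a ball around some $f_0$ in this set. For a small fixed $t>0$, choose $f_j$ in that member with $\|f_j-f_0-tg_j\|_{\mathbb F}\to0$. Then $f_j\to f_0$ weak-*, while $\lambda\{|f_j-f_0|>ts/2\}\ge2\eta$ for large $j$. So (iii) fails. ∎

## D Proofs for Section 6

### D.1 Auxiliary lemmas

**Proof of Lemma 2.** Put $t=|s-s'|$ and $V(r)=\mu(\mathbb B(s,r))$. We may assume $t\le\delta/2$, since otherwise the bound exceeds one.

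Consider the first centre in $\mathbb B(s,\varrho+t)$. If it lies in $\mathbb B(s,\varrho-t)$, both points receive its label. Given $\varrho$, this has probability $V(\varrho-t)/V(\varrho+t)$. Using $1-a\le-\log a$, the probability of different labels is at most
$$
\frac1\delta\int_\delta^{2\delta}\{\log V(r+t)-\log V(r-t)\}\,dr\le\frac{2t}\delta\log\frac{V(3\delta)}{V(\delta/2)}.\qquad∎
$$

**Proof of Lemma 3.** Hölder classes are nested up to constants, and $\varepsilon_n\asymp\rho_n$ for $\beta\ge2\beta_0$. We may therefore assume $\beta\le2\beta_0$, and that $n$ is large. Split the sample into three parts of size $N=\lfloor n/3\rfloor$. Let $\mathcal V_h$ be the space of $\mathbb H$-valued functions that are polynomials of degree at most $2\beta_0$ on each dyadic cube of side $h$.

*The pilot estimator.* For each dyadic $h\in[n^{-1/(2\beta_0+p)},2n^{-1/(4\beta_0+p)}]$, let $\hat m_h$ be the least-squares estimator on the first part over $\{g\in\mathcal V_h:\|g\|_\infty\le2\}$. Its coefficients may be taken in the span of the $\varphi(Y_i)$.

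On $\mathcal P(\beta)$, the piecewise Taylor polynomial $g_h$ is feasible and is within $Ch^\beta$ of $m$. In the empirical norm,
$$
\|\hat m_h-m\|_N^2\le\|g_h-m\|_N^2+2\|\zeta\|_N\|\hat m_h-g_h\|_N,
$$
where $\zeta$ is the empirical projection of the noise onto $\mathcal V_h$. The scalar projection matrix has trace at most $Ch^{-p}$, so $\mathbb E\|\zeta\|_N^2\le C/(nh^p)$.

By Bernstein's inequality for the cubewise Gram matrices, the empirical and Lebesgue norms are equivalent on $\mathcal V_h$ outside an event of probability $Ch^{-p}e^{-cnh^p}=O(1/n)$. Hence
$$
\mathbb E\|\hat m_h-m\|_\lambda^2\le C\{h^{2\beta}+1/(nh^p)\}.
$$

Choose $\hat m$ among these $O(\log n)$ candidates by least squares on the second part. Each excess loss is bounded, with variance at most a constant times its mean. By Bernstein's inequality, selection costs a constant factor and an additive $O(\log\log n/n)$. Therefore $\mathbb E\|\hat m-m\|_\lambda^2\le C\varepsilon_n^2$ on $\mathcal P(\beta)$.

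*The radius.* Let $h_0$ be the largest dyadic number not exceeding $n^{-2/(4\beta_0+p)}$. Then $\hat m\in\mathcal V_{h_0}$. Let $\Pi$ be the $L^2(\lambda)$ projection onto $\mathcal V_{h_0}$, and let $H(x,x')$ be its scalar kernel. On the third part, put $W_i=\varphi(Y_i)-\hat m(X_i)$ and
$$
\hat U=\frac1{N(N-1)}\sum_{i\ne j}H(X_i,X_j)\langle W_i,W_j\rangle,\qquad\hat r=\rho_n+|\hat U|^{1/2}.
$$

Condition on $\hat m$. Let $f$ be the design density, $e=m-\hat m$ and $u=\|\Pi(fe)\|_\lambda$. Then $\mathbb E\hat U=u^2$. Given the first observation, the mean of the summand is $\langle W_1,\Pi(fe)(X_1)\rangle$. Also $|W_i|\le3$ and $\iint H^2\le Ch_0^{-p}$. Hoeffding's variance formula gives
$$
\mathrm{Var}\,\hat U\le C\big(u^2/n+h_0^{-p}/n^2\big)\le C(u^2\rho_n^2+\rho_n^4).\tag{8}
$$
Thus $\mathbb E\hat r\le C(\rho_n+u)\le C(\rho_n+\|e\|_\lambda)$, which proves the second assertion.

On $\mathcal P(\beta_0)$, we have $\|e-\Pi e\|_\lambda=\|m-\Pi m\|_\lambda\le C\rho_n$. Consequently
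$$
A^{-1}\|\Pi e\|_\lambda^2\le\int f|\Pi e|^2=\int\langle\Pi(fe),\Pi e\rangle-\int f\langle e-\Pi e,\Pi e\rangle\le(u+C\rho_n)\|\Pi e\|_\lambda ,
$$
so $\|e\|_\lambda\le C(u+\rho_n)$.

If $u\le\rho_n$, then $u/\hat r\le1$. If $u>\rho_n$, then (8) gives $\mathbb P(\hat r<u/2)\le C\rho_n^2/u^2$, and hence $\mathbb E[u/\hat r]\le2+C\rho_n/u\le C$. This proves the first assertion. ∎

### D.2 The upper bound in Theorem 4

Write $e=m-\hat m$.

*Bias.* Compare $\hat R_n$ with the unbiased representation $Q_{\hat\delta}\circ m$. Given the sample, Lemma 2 and the Cauchy–Schwarz inequality bound the expected bias by
$$
A\int\min\Big\{1,\frac{2|e|\Lambda_{\hat\delta}(\hat m)}{\hat\delta}\Big\}d\lambda
\le A\int\Big(1+\frac{2|e|}{\hat r}\Big)\min\Big\{1,\frac{\hat r\Lambda_{\hat\delta}(\hat m)}{\hat\delta}\Big\}d\lambda
\le A\Big(1+\frac{2\|e\|_\lambda}{\hat r}\Big)c_1b .
$$
By Lemma 3, the expectation is at most $b$ on $\mathcal P(\beta_0)$ when $c_1$ is small enough.

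*Loss.* Almost surely, $\hat m(X)$ is within $2\hat\delta$ of the centre indexed by its label. Hence
$$
L_P(\hat R_n)\le\sqrt A\,\|e\|_\lambda+2\hat\delta.\tag{9}
$$

To bound $\hat\delta$, fix $\delta$ and let $G=\{|e|\le\delta/8\}$. Then $\lambda(G^c)\le64\|e\|_\lambda^2/\delta^2$. Take a maximal $\delta/8$-separated set $\{s_j\}$ in the range of $m$, and partition $G$ into sets $G_j$ on which $|m-s_j|\le\delta/8$. For $x\in G_j$,
$$
\mu(\mathbb B(\hat m(x),\delta/2))\ge\lambda(G_j),\qquad\mu(\mathbb B(\hat m(x),3\delta))\le\mu(\mathbb B(s_j,4\delta)).
$$
On $\mathcal P(\beta,\kappa)$, a point lies in at most $\exp(\kappa-1)$ of the balls $\mathbb B(s_j,4\delta)$. Summing over $j$ gives
$$
\int_G\exp\{\Lambda_\delta(\hat m)\}\,d\lambda\le\exp(\kappa).
$$
So $\lambda(G\cap\{\Lambda_\delta(\hat m)>\kappa+t\})\le\exp(-t)$, and $\|\mathbf 1_G\Lambda_\delta(\hat m)\|_\lambda\le\kappa+2$. It follows that
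$$
\Psi(\delta)\le\frac{8\|e\|_\lambda+(\kappa+2)\hat r}{\delta},\qquad\text{and hence}\qquad\hat\delta\le\frac{C(\|e\|_\lambda+\kappa\hat r)}{b}.
$$
Together with (9), Lemma 3 and $L_P\le1$, this proves the upper bound.

Only scales $\delta\ge\rho_n$ were used. At these scales, a $\delta/8$-separated subset of the range of a Hölder map has at most $n^C$ points. So $\kappa$ can be replaced by $C\log n$ on all of $\mathcal P(\beta)$. ∎

### D.3 The lower bound in Theorem 4

We use model (3). We also reveal the mixture label of each observation, a Bernoulli variable with mean $\theta(X_i)$. The response can be simulated from this label, so it suffices to treat randomized estimators based on the covariates and these labels.

*Step 1: construction.* We use two choices of parameters:

- **Case 1.** $\alpha=\beta$ and $h\sim c_2n^{-1/(2\beta+p)}$.
- **Case 2.** $\alpha=\beta_0$ and $h\sim c_2n^{-2/(4\beta_0+p)}$.

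Here $c_2$ is small and $1/(4h)$ is an integer. Put $\epsilon=h^\alpha$. In both cases, $n\epsilon^2h^p$ is as small as we wish, and $nh$ grows like a positive power of $n$.

Tile the slab $\{1/2<x_2<3/4\}$ with cubes of side $h$. Tile $\{3/4<x_2<1\}$ in the same way, but shift the grid by $h/2$ in the first coordinate and discard incomplete cubes. A *column* is the set of cubes with a given $x_1$-interval. It contains $M=h^{1-p}/4$ cubes.

Fix a smooth function with values in $[0,1]$ that is supported in $(0,1)^p$ and equals one on $[1/4,3/4]^p$. Let $\psi_k$ be its rescaled copy on cube $k$, and let $F_k$ be the corresponding copy of $[1/4,3/4]^p$. Because of the shift, every $u\in[1/4,3/4]$ lies in the $x_1$-range of the sets $F_k$ of some column.

For independent uniform signs $\omega=(\omega_k)$, define
$$
V_\omega(x)=x_1+\epsilon\sum_k\omega_k\psi_k(x),\qquad\theta_\omega=\tfrac12+c_0(V_\omega-\tfrac12),\qquad\theta_0=\tfrac12+c_0(x_1-\tfrac12).
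$$
Write $P_\omega$ and $P_0$ for the corresponding laws. For small $c_0$, these functions take values in $[1/4,3/4]$, all $P_\omega$ belong to $\mathcal P(\beta_0)\cap\mathcal P(\alpha,6)$, and $P_0\in\mathcal P(\beta,6)$. The value $6$ suffices because the range of $m$ lies on a line. Let $\bar{\mathbb P}$ be the joint law of $\omega$, the sample and the auxiliary randomness.

*Step 2: every column contains many undecided signs.* The likelihood factorizes over the cubes. Call cube $k$ *undecided* if the posterior log-odds of $\omega_k$ lie in $[-1,1]$. Each sign then has posterior probability at least $1/4$.

Given $\omega$ and the covariates, these log-odds are independent. If cube $k$ contains $N_k$ observations, its log-odds are a sum of $N_k$ independent terms of size $O(\epsilon)$ and mean $O(\epsilon^2)$. By Chebyshev's inequality, the cube fails to be undecided with probability at most $CN_k\epsilon^2$.

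With probability tending to one, every column contains at most $nh$ observations. The conditional expected number of failures in a column is then at most $Cnh\epsilon^2\le M/4$. By Hoeffding's inequality, more than $M/2$ failures occur with probability at most $\exp(-M/8)$. There are at most $2/h$ columns, and $M\ge1/(4h)$ because $p\ge2$. Thus the event $\mathcal E$ that at least half of every column is undecided has $\bar{\mathbb P}(\mathcal E)\to1$.

*Step 3: small loss forces frequent changes of value.* Fix a representation $R$, and put
$$
\gamma(R)=\mathbb E[X_{(1)}\mid R],\qquad\tau(R)=\|X_{(1)}-\gamma(R)\|_\lambda .
$$
Let $S_v=\{x:x_1=v,\ x_2<1/2\}$, with its uniform distribution. On this slice, $V_\omega=v$ for every $\omega$. Let $D(v,v')$ be the probability that $R$ takes different values at independent points of $S_v$ and $S_{v'}$. The function $D$ satisfies the triangle inequality.

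Let $J\le1/(8\epsilon)$ be a positive integer, put $s=2J\epsilon$, and suppose that $\tau(R)\le J\epsilon/6$. Let $q(v)$ be the proportion of $S_v$ on which $|v-\gamma(R)|\ge s/2$. By Markov's inequality, $\int_0^1q\le8\tau(R)^2/s^2\le1/18$.

If $R$ takes the same value at a point of $S_v$ and a point of $S_{v+s}$, one of the two points is counted by $q$. So $1-D(v,v+s)\le q(v)+q(v+s)$, and
$$
\int_{1/4}^{1/2}D(v,v+s)\,dv\ge\frac14-\frac19\ge\frac18 .
$$
Dividing $[v,v+s]$ into $J$ equal steps yields
$$
\int_{1/4}^{3/4}D(u-\epsilon,u+\epsilon)\,du\ge\frac1{8J}.\tag{10}
$$

*Step 4: frequent changes force bias.* Let $\Delta(x,v)$ be the proportion of $S_v$ on which $R$ differs from $R(x)$. Let $F_k'=F_k\cap\{1/4\le x_1\le3/4\}$. We claim that
$$
\sum_k\int_{F_k'}\Delta(x,x_1+\omega_k\epsilon)\,dx\le2B_{P_\omega}(R).\tag{11}
$$

Fix a measurable $g$, and let $\Delta_g(v)$ be the proportion of $S_v$ on which $R\ne g(v)$. Then
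$$
\Delta(x,v)\le\mathbf 1\{R(x)\ne g(v)\}+\Delta_g(v).
$$
Take $v=V_\omega(x)=x_1+\omega_k\epsilon$ and integrate over the sets $F_k'$. The first term contributes at most $\lambda\{R\ne g(V_\omega),\,x_2>1/2\}$. The second contributes at most
$$
\frac12\int_{1/4}^{3/4}\{\Delta_g(u-\epsilon)+\Delta_g(u+\epsilon)\}\,du\le\int_0^1\Delta_g=2\lambda\{R\ne g(V_\omega),\,x_2<1/2\}.
$$
Taking the infimum over $g$ proves (11).

Now take $R=\hat R_n$ and average (11) over the posterior of $\omega$. Note that
$$
\Delta(x,x_1-\epsilon)+\Delta(x,x_1+\epsilon)\ge D(x_1-\epsilon,x_1+\epsilon).
$$
On $\mathcal E$, the sets $F_k$ of undecided cubes meet each hyperplane $\{x_1=u\}$, $u\in[1/4,3/4]$, in $(p-1)$-dimensional measure at least $(M/2)(h/2)^{p-1}=2^{-p-2}$. By (10), on $\mathcal E\cap\{\tau(\hat R_n)\le J\epsilon/6\}$ the posterior mean of $B_{P_\omega}(\hat R_n)$ is at least
$$
\frac12\cdot\frac14\cdot2^{-p-2}\cdot\frac1{8J}=\frac{2^{-p-8}}J .
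$$

Choose
$$
J=\big\lfloor\min\{2^{-p-11}/b,\ 1/(8\epsilon)\}\big\rfloor .
$$
For large $n$, we have $J\ge16$ and $\bar{\mathbb P}(\mathcal E)\ge3/4$. If $\tau(\hat R_n)\le J\epsilon/6$ held with probability at least $1/2$, the average bias would be at least $2^{-p-10}/J\ge2b$. Every estimator satisfying the bias constraint therefore has
$$
\bar{\mathbb P}\{\tau(\hat R_n)>J\epsilon/6\}\ge\tfrac12,\qquad\text{where } J\epsilon\ge c\min\{1,\epsilon/b\}.\tag{12}
$$

*Step 5: conclusion.* Put $c_3=c_0|\int\varphi\,d(\nu_1-\nu_0)|>0$.

In Case 1, $P_\omega\in\mathcal P(\beta,\kappa)$ and $L_{P_\omega}(R)\ge c_3\{\tau(R)-\epsilon\}$. Since $J\ge16$, (12) gives an average loss of at least $c_3J\epsilon/24$.

In Case 2, we compare the mixture with $P_0$ by the usual second-moment calculation (Ingster and Suslina, 2003). Let
$$
\gamma_k=c_0^2\epsilon^2\int\frac{\psi_k^2}{\theta_0(1-\theta_0)}\,d\lambda\le C\epsilon^2h^p .
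$$
With $\omega'$ an independent copy of $\omega$,
$$
1+\chi^2\big(\mathbb E_\omega P_\omega^n,\,P_0^n\big)=\mathbb E\Big(1+\sum_k\omega_k\omega_k'\gamma_k\Big)^n\le\exp\Big(\frac{n^2}2\sum_k\gamma_k^2\Big)\le\exp(Cn^2\epsilon^4h^p).
$$
For small $c_2$, the total variation distance is at most $1/4$. The event in (12) therefore has probability at least $1/4$ under $P_0$. Since $L_{P_0}=c_3\tau$, the expected loss at $P_0$ is at least $c_3J\epsilon/24$.

In the two cases, $\epsilon\asymp n^{-\beta/(2\beta+p)}$ and $\epsilon\asymp\rho_n$ respectively. Taking the larger bound completes the proof. ∎

**Proof of Corollary 4.** Take $\beta_0=\beta$, so that $\varepsilon_n\asymp n^{-\beta/(2\beta+p)}$. The choice $b=\sqrt{\varepsilon_n}$ in (5) gives the upper bound.

All laws in Case 1 belong to $\mathcal P(\beta,\kappa)$. So an estimator whose maximal expected bias on this class is at most $b\le2^{-p-15}$ has maximal expected loss at least $c\min\{1,\varepsilon_n/b\}$. Both remaining claims follow. ∎
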